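# Moment Scoring for Gaussian DAG Ordering Without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for ordering a Gaussian DAG from fewer observations than variables have relied on sparsity, because they require an accurate regression of each node on its predecessors. We show that neither sparsity nor regression is needed. Consider equal-variance DAGs with $p$ nodes, indegree at most $d$, a bounded covariance spectrum and a fixed identifiability margin. We introduce MOST, a polynomial-time algorithm that orders every such DAG, including complete ones, from $O(p^{1-1/\ell}(\log p)^{1/\ell})$ observations. The integer $\ell$ is an explicit function of the spectral bound and the margin. Our main result is a matching lower bound, which shows that the minimax sample complexity of ordering is

$$\min\{d\log p,\ p^{1-1/\ell}(\log p)^{1/\ell}\}.$$

This holds up to constants away from the crossover of the two terms, and up to a factor $\log p$ near it. It covers all small margins outside windows of vanishing relative width, in which $\ell$ changes. The lower bound rests on a detection bound for chains of spiked matrices.

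## 1 Introduction

A Gaussian linear directed acyclic graph (DAG) with equal error variances is identifiable from observational data (Peters and Bühlmann, 2014). Most algorithms for this model first recover an ordering by comparing conditional variances and then select parents (Ghoshal and Honorio, 2018; Chen et al., 2019; Gao et al., 2022; Daskalakis et al., 2025). The ordering fixes the direction of every edge. We ask how many observations it requires.

Existing answers grow at least linearly with the maximum indegree $d$ (Table 1). Shin et al. (2026) reach $d\log p$ in polynomial time with their algorithm HOST. They observe that an accurate regression is needed only for nodes whose parents have all been selected. Their ordering theorem assumes a score margin and spectral bounds, and these conditions allow $d$ to be as large as $p-1$. For such graphs, every bound in the table asks for at least order $p$ observations.

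**Table 1.** Sample complexity of ordering recovery, with model-dependent constants suppressed. The integer $\ell$ is specified in Section 4.1.

| Reference | Indegree $d$ | Case $d\asymp p$ | Computation |
|---|---|---|---|
| Chen et al. (2019) | $d^2\log p$ | $p^2\log p$ | subset search |
| Gao et al. (2022); Daskalakis et al. (2025), Alg. 1 | $d\log(ep/d)$ | $p$ | subset search |
| Shin et al. (2026), HOST | $d\log p$ | $p\log p$ | $O(np^3+p^4)$ |
| MOST | $p^{1-1/\ell}(\log p)^{1/\ell}$ | $p^{1-1/\ell}(\log p)^{1/\ell}$ | $O(\ell np^3)$ |

Known lower bounds do not say whether this growth is necessary. The $d\log(p/d)$ bound of Gao et al. (2022) concerns recovery of all edges. Moreover, Daskalakis et al. (2025) point out that fixing both the spectrum and the smallest edge weight forces $d$ to be bounded.

Our starting point is that a conditional variance can be estimated when the corresponding regression cannot. Kong and Valiant (2018) established this for a single regression by replacing the inverse covariance with a polynomial. We show that the degree of the polynomial that preserves the score comparison determines the difficulty of ordering for every estimator. The contributions are as follows.

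- **Ordering recovery without sparsity.** MOST (Moment Ordering and Score Thresholding) uses a sample that is polynomially smaller than $p$, whatever the indegree. It also estimates all direct effects to any fixed accuracy from such a sample.
- **A lower bound across indegrees.** Every estimator needs at least order $\min\{d,p^{1-1/\ell}\}$ observations, with additional logarithmic factors on both sides of the crossover.
- **Minimax sample complexity.** HOST is optimal up to constants when $d$ is polynomially below $p^{1-1/\ell}$, and MOST is optimal when $d$ is polynomially above it. The exponents $1/2,2/3,3/4,\ldots$ all occur.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $e_j$ for a coordinate vector. For a scalar random variable, $\|\cdot\|_k$ is the $L^k$ norm. Nodes are indexed by $[p]$ with $p\ge2$, and $\operatorname{Pa}(j)$ and $\operatorname{An}(j)$ denote parents and ancestors.

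An ordering is *compatible* if it lists every parent before its child. A set $S$ is *ancestral* if it contains the parents of its members. A node outside an ancestral set $S$ is a *source* if all its parents lie in $S$, and a *nonsource* otherwise. The set of sources is $\operatorname{Src}(S)$.

Positive constants $c,C$ may change between lines. They may depend on the fixed parameters $M,\tau,\ell$ below, but never on $n,p,d$.

### 2.2 Gaussian Linear DAG Models

**Model.** We observe $n$ independent copies of $X\sim N(0,\Sigma)$, where

$$X_j=\sum_{k\in\operatorname{Pa}(j)}B_{kj}X_k+\varepsilon_j,\qquad \varepsilon_j\overset{\rm iid}{\sim}N(0,\sigma^2),$$

and $B$ and $\sigma^2$ are unknown. The total effect $B_{a\rightsquigarrow j}$ is the sum, over directed paths from $a$ to $j$, of the products of their edge weights.

**Ordering scores.** The score of $j$ given $S$ is $\mathcal S_j(S)=\operatorname{Var}(X_j\mid X_S)$. For ancestral $S$, the vectors $X_S$ and $\varepsilon_S$ determine each other, so

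$$\mathcal S_j(S)=\sigma^2\Big(1+\sum_{a\in\operatorname{An}(j)\setminus S}B_{a\rightsquigarrow j}^2\Big).\tag{1}$$

Every source therefore has score $\sigma^2$.

**Assumption 1 (Margin).** There is $\tau>0$ such that $\mathcal S_j(S)\ge(1+\tau)\sigma^2$ for every ancestral $S$ and every nonsource $j$.

**Assumption 2 (Spectrum).** There is $M>1$ such that $M^{-1}I\preceq\Sigma\preceq MI$.

Assumption 1 is the margin condition of Shin et al. (2026) with $\tau_\star=\tau\sigma^2$, and Assumption 2 follows Gao et al. (2022). Call $a\to j$ a *cover edge* if it is the only directed path from $a$ to $j$.

**Lemma 2.1 (Cover Edges).** Assumption 1 holds if and only if $B_{aj}^2\ge\tau$ for every cover edge $a\to j$.

The proof is in Appendix A.1. In a complete DAG, the margin constrains only the $p-1$ edges between consecutive nodes.

**Sample complexity.** Let $\mathcal M(p,d,M,\tau)$ be the class of models on $p$ nodes that have indegree at most $d\le p-1$ and satisfy both assumptions. Let $n^*$ be the smallest $n$ for which some estimator returns a compatible ordering with probability at least $1/2$ under every model in this class.

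## 3 Polynomial Scores for Ordering Recovery

### 3.1 Score Approximation Along Forward Search

Let $\Gamma$ be the covariance matrix of $X_{S\cup\{j\}}$. Then $1/\mathcal S_j(S)=(\Gamma^{-1})_{jj}$. We replace the inverse by the polynomial used in Chebyshev iteration. Define

$$\rho=\frac{M-1}{M+1},\qquad \eta_\ell=\frac{2\rho^{\ell+1}}{1+\rho^{2\ell+2}},\qquad \tau_\ell=\frac{4\rho^{\ell+1}}{(1-\rho^{\ell+1})^2},\tag{2}$$

so that $1+\tau_\ell=(1+\eta_\ell)/(1-\eta_\ell)$. With $T_k$ the Chebyshev polynomial of degree $k$, define $\phi_\ell(x)=\sum_{k=0}^{\ell}a_kx^k$ by

$$1-x\phi_\ell(x)=\eta_\ell\,T_{\ell+1}\!\left(\frac{M+M^{-1}-2x}{M-M^{-1}}\right).\tag{3}$$

**Proposition 3.1 (Polynomial Scores at an Ancestral Set).** Suppose Assumptions 1 and 2 hold. Let $S$ be ancestral, let $j\notin S$, and put $z=\sigma^2\phi_\ell(\Gamma)e_j$.

1. If $j$ is a source, then $z_j\ge1-\eta_\ell$, and $|z_k+B_{kj}|\le M\eta_\ell$ for all $k\in S$.
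2. If $j$ is a nonsource, then $z_j\le(1+\eta_\ell)/(1+\tau)$.

The proof is in Appendix A.2. The two bounds on $z_j$ are separated exactly when $\tau>\tau_\ell$.

### 3.2 Moment Scoring

It remains to estimate $\Gamma^ke_j$ for $k\le\ell$. Let $x_1,\ldots,x_n$ be the observations restricted to $S\cup\{j\}$. Starting from $y_0(t)\equiv e_j$ and $y_k(0)=0$ for $k\ge1$, compute

$$y_k(t)=y_k(t-1)+x_tx_t^\top y_{k-1}(t-1),\qquad \widehat y_k=\binom nk^{-1}y_k(n).\tag{4}$$

Each term of $y_k(n)$ uses $k$ distinct observations, so $\widehat y_k$ is unbiased for $\Gamma^ke_j$. Summing over increasing index sequences is the device of Kong and Valiant (2017, 2018). Forward search evaluates many scores, so we need an exponential tail bound.

**Lemma 3.2 (Moment Tail Bound).** Fix $S$, $j$ and a unit vector $u$. Under Assumption 2, if $n\ge C\log p$, then with probability at least $1-p^{-6}$,

$$\max_{k\le\ell}\big|u^\top(\widehat y_k-\Gamma^ke_j)\big|\le C\sqrt{\frac{\log p}{n}\Big(1+\frac pn\Big)^{\ell-1}}.$$

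The proof is in Appendix A.3. The lemma controls individual coordinates, which is all that ordering requires.

## 4 MOST Algorithm and Guarantees

MOST adds all current sources at once, as in the layer decomposition of Gao et al. (2020). A successful run then visits a deterministic sequence of sets, so the same observations can be used in every round.

**Algorithm 1 (MOST).** The inputs are the data, $M$, $\tau$, and an integer $\ell\ge2$ with $\tau_\ell<\tau$.

1. Set $\widehat\sigma^2=\min_j\widehat\Sigma_{jj}$, where $\widehat\Sigma$ is the sample second-moment matrix. Set $S=\emptyset$, $\widehat B=0$, and
$$t_*=\frac12\Big(1-\eta_\ell+\frac{1+\eta_\ell}{1+\tau}\Big).$$
2. For each $j\notin S$, compute $\widehat z=\widehat\sigma^2\sum_{k=0}^{\ell}a_k\widehat y_k$ by (4). If $\widehat z_j>t_*$, accept $j$ and set $\widehat B_{kj}=-\widehat z_k$ for $k\in S$.
3. Append the accepted nodes to the ordering and add them to $S$. If none was accepted, append all remaining nodes.
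4. Repeat steps 2 and 3 until every node is ordered. Return the ordering and $\widehat B$.

### 4.1 Theoretical Guarantees

Write $N_\ell=p^{1-1/\ell}$.

**Theorem 4.1 (Ordering and Direct-Effect Recovery).** Suppose Assumptions 1 and 2 hold and $\tau>\tau_\ell$. If

$$n\ge CN_\ell(\log p)^{1/\ell},$$

then with probability at least $1-p^{-2}$, MOST returns a compatible ordering and $\max_{k,j}|\widehat B_{kj}-B_{kj}|\le2M\eta_\ell$. It uses $O(\ell np^3)$ arithmetic operations.

The proof is in Appendix B.1. For example, let $M=2$ and let the cover edges have magnitude at least $1/4$. Then $\tau_3<0.051<1/16$, so order $p^{2/3}(\log p)^{1/3}$ observations suffice.

The lower bound needs a little room inside the spectral interval. For $\Lambda\in(1,M)$, define $\varrho$ and $b>0$ by

$$\varrho=\frac{\Lambda-1}{\Lambda+1},\qquad b^2=\frac{4\varrho^\ell}{1-\varrho^{2\ell}}.$$

Call $\Lambda$ *admissible* if

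$$M(1-3b)^2(\Lambda^{-1}-4b)\ge1.\tag{5}$$

Let $\bar\tau_\ell$ be the supremum of $b^2$ over admissible $\Lambda$. It is positive, since every $\Lambda$ close enough to one is admissible.

**Theorem 4.2 (Ordering Lower Bound).** Let $\ell\ge2$ and $\tau<\bar\tau_\ell$. There are constants $c,d_0$ such that, for $d_0\le d\le p-1$,

$$n^*\ge c\begin{cases}d\log(1+N_\ell/d),&d\le N_\ell,\\[2pt] N_\ell\{\log(1+d/N_\ell)\}^{1/\ell},&d>N_\ell.\end{cases}$$

The proof is in Appendix C. It hides the root of a path of strong edges. Each node of the path is attached to a chain of random sparse directions among the other variables, and the chain attached to the root differs from the rest only in its last link. Each link reduces the available information by a factor of about $n/p$. The last link therefore carries about $n(n/p)^{\ell-1}$ nats.

**Theorem 4.3 (Minimax Sample Complexity).** Let $\ell\ge2$, $\tau_\ell<\tau<\bar\tau_\ell$ and $d_0\le d\le p-1$. Fix $\gamma>0$. If $d\le N_\ell p^{-\gamma}$ or $d\ge N_\ell p^{\gamma}$, then

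$$n^*\asymp\min\{d\log p,\ p^{1-1/\ell}(\log p)^{1/\ell}\},\tag{6}$$

with constants depending only on $M,\tau,\gamma$. For all other $d\ge d_0$, (6) holds up to a factor $O(\log p)$. The upper bound is attained in polynomial time. Moreover:

1. For each $M>1$, we have $\bar\tau_\ell\le\tau_{\ell-1}$, and $\bar\tau_\ell/\tau_{\ell-1}\to1$ as $\ell\to\infty$.
2. For each $\ell\ge2$, the interval $(\tau_\ell,\bar\tau_\ell)$ is nonempty when $M$ is close enough to one.

The proof is in Appendix B.2. Since $\tau_\ell/\tau_{\ell-1}\to\rho<1$, the theorem covers every small margin outside the windows $[\bar\tau_\ell,\tau_{\ell-1}]$, whose relative width tends to zero. Inside such a window, for large $\ell$, Theorems 4.1 and 4.2 place the exponent for dense graphs between $1-1/(\ell-1)$ and $1-1/\ell$.

### 4.2 Comparison with Existing Methods

Theorem 4.1 of Shin et al. (2026) states, in the equal-variance case, that HOST with a penalty of order $\sigma\sqrt{\Sigma_{\max}\log p/n}$ returns a compatible ordering with probability at least $1-p^{-2}$ when

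$$n\gtrsim\Big[\frac{d\,\Sigma_{\max}}{\lambda_{\min}(\Sigma)}\Big(1+\frac1\tau\Big)+\Big(1+\frac{\Sigma_{\max}}{\tau\sigma^2}\Big)^2\Big]\log p.\tag{7}$$

Here $\Sigma_{\max}=\max_j\Sigma_{jj}$. Theorem 4.3 shows that this dependence on $d$ and $p$ is optimal below the crossover and loses a power of $p$ above it. HOST also handles unequal error variances, which MOST does not.

For a single dense regression with known design covariance, order $\sqrt p$ observations suffice to estimate the residual variance (Dicker, 2014). Verzelen and Gassiat (2018) show that an unknown covariance can make this much harder. Kong and Valiant (2018) give sublinear upper and lower bounds for unknown well-conditioned designs, and the estimation idea behind Theorem 4.1 is theirs.

Those regression lower bounds do not imply Theorem 4.2. Here the design must itself be a Gaussian DAG with equal variances, a margin and indegree at most $d$, and the alternatives must have different orderings. Our construction meets these constraints on both sides of $d=\sqrt p$.

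## 5 Conclusion

The ordering of a well-conditioned equal-variance Gaussian DAG with a fixed margin can be learned from polynomially fewer observations than variables, whatever its indegree. Sparsity improves the exponent only when $d$ is below $p^{1-1/\ell}$.

The analysis leaves open a logarithmic factor near that crossover, and the exponent for margins outside the intervals $(\tau_\ell,\bar\tau_\ell)$. MOST takes $M$ and $\tau$ as inputs, and its constants grow quickly with $\ell$. We make no claim about its performance at moderate $p$.

## References

- Chen, W., Drton, M., and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika*.
- Daskalakis, C., Kandiros, V., and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
- Davidson, K., and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
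- Dette, H., and Studden, W. (1997). *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis*. Wiley.
- Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika*.
- El Alaoui, A., and Jordan, M. (2018). Detection limits in the high-dimensional spiked rectangular model. *COLT*.
- Gao, M., Ding, Y., and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*.
- Gao, M., Tai, W. M., and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. *AISTATS*.
- Ghoshal, A., and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*.
- Kong, W., and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*.
- Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
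- Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*.
- Lelarge, M., and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields*.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Otto, F., and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*.
- Peters, J., and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*.
- Shin, D., Kang, B., Lee, I., and Park, G. (2026). Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*.
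- Verzelen, N., and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*.

## A Proofs for Polynomial Scores and Moment Bounds

We use two standard bounds. For $x>0$ and an $n\times p$ standard Gaussian matrix $G$,

$$\mathbb P\{\chi_k^2>2k+3x\}\le e^{-x},\qquad \mathbb P\{\|G\|>2\sqrt n+\sqrt p\}\le e^{-n/2}.\tag{8}$$

They follow from Laurent and Massart (2000, Lemma 1) and Davidson and Szarek (2001, Theorem II.13), respectively.

### A.1 Proof of Lemma 2.1

Let $j$ be a nonsource at $S$, and let $a$ be its last parent outside $S$ in a compatible ordering. Descendants of $a$ also lie outside $S$, so none of them is a parent of $j$. Thus $a\to j$ is a cover edge, and (1) gives $\mathcal S_j(S)\ge\sigma^2(1+B_{aj}^2)$.

Conversely, if $a\to j$ is a cover edge, then $S=\operatorname{An}(j)\setminus\{a\}$ is ancestral. At this set, $j$ is a nonsource with score exactly $\sigma^2(1+B_{aj}^2)$. ∎

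### A.2 Proof of Proposition 3.1

At $x=0$, the argument of $T_{\ell+1}$ in (3) is $(\rho+\rho^{-1})/2$, so the right side equals one. Hence $\phi_\ell$ is a polynomial of degree $\ell$. On $[M^{-1},M]$ we have $|1-x\phi_\ell(x)|\le\eta_\ell$. This interval contains the spectrum of $\Gamma$, so

$$\phi_\ell(\Gamma)-\Gamma^{-1}=\Gamma^{-1/2}F\,\Gamma^{-1/2}\quad\text{with }\|F\|\le\eta_\ell.$$

The $(k,j)$ entry of this difference is at most $\eta_\ell\sqrt{(\Gamma^{-1})_{kk}(\Gamma^{-1})_{jj}}$ in absolute value. Taking $k=j$ gives both bounds on $z_j$.

For a source $j$, we have $\sigma^2(\Gamma^{-1})_{kj}=-B_{kj}$ and $(\Gamma^{-1})_{jj}=\sigma^{-2}$. Therefore $|z_k+B_{kj}|\le\eta_\ell\sigma\sqrt M\le M\eta_\ell$, because $\sigma^2=\min_i\Sigma_{ii}\le M$. ∎

### A.3 Proof of Lemma 3.2

Let $\mathcal F_t=\sigma(x_1,\ldots,x_t)$ and $\kappa=2M\sqrt n(2\sqrt n+\sqrt p)$. Note that $\kappa\ge n$.

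**Norms of the iterates.** Fix $1\le i\le\ell$ and write

$$x_t^\top y_{i-1}(t-1)=g_t\,\|\Gamma^{1/2}y_{i-1}(t-1)\|.$$

Each $g_t$ can be taken standard normal given $\mathcal F_{t-1}$, using any fixed direction when the iterate is zero. Thus $\sum_tg_t^2\sim\chi_n^2$. With $\mathbf X$ the matrix of rows $x_t^\top$, recursion (4) gives

$$\max_t\|y_i(t)\|\le\|\mathbf X\|\Big(M\sum_tg_t^2\Big)^{1/2}\max_t\|y_{i-1}(t)\|.$$

By (8), outside an event of probability $(\ell+1)e^{-n/2}$,

$$\|y_i(t)\|\le\kappa^i\qquad\text{for all }i\le\ell\text{ and }t\le n.\tag{9}$$

**Martingale bound.** Independence gives

$$\mathbb E[y_k(n)\mid\mathcal F_t]=\sum_{i=0}^k\binom{n-t}{k-i}\Gamma^{k-i}y_i(t).$$

Hence $u^\top\{y_k(n)-\mathbb Ey_k(n)\}=\sum_tD_t$, where

$$D_t=\sum_{i=1}^k\binom{n-t}{k-i}u^\top\Gamma^{k-i}(x_tx_t^\top-\Gamma)\,y_{i-1}(t-1).$$

Let $D_t'$ equal $D_t$ if the bounds in (9) hold at time $t-1$, and zero otherwise. Given $\mathcal F_{t-1}$, the variable $D_t'$ is a centered sum of $k$ products of two Gaussian variables. Its subexponential norm is at most a constant times $\sum_in^{k-i}\kappa^{i-1}\le k\kappa^{k-1}$. So, for $v=C\kappa^{k-1}$,

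$$\mathbb E[e^{aD_t'}\mid\mathcal F_{t-1}]\le e^{a^2v^2}\qquad\text{whenever }|a|\le1/v.$$

For $0<x\le n$, Chernoff's bound with $a=\sqrt{x/n}/v$ gives $\mathbb P\{|\sum_tD_t'|>2v\sqrt{nx}\}\le2e^{-x}$.

On (9), $D_t'=D_t$ for every $t$. Take $x$ to be a large multiple of $\log p$, take a union bound over $k\le\ell$, and divide by $\binom nk\ge(n/k)^k$. The claim follows from $\kappa/n\le C\sqrt{1+p/n}$. ∎

## B Recovery and Computational Guarantees

### B.1 Proof of Theorem 4.1

Define the deterministic sets $S_0=\emptyset$ and $S_{i+1}=S_i\cup\operatorname{Src}(S_i)$. Apply Lemma 3.2 to every $S_i$, every $j\notin S_i$ and every coordinate vector $u$. There are at most $p^3$ triples, so all the bounds hold with probability at least $1-p^{-3}$.

The square of their common right side is at most a constant times

$$\max\{\log p/n,\ p^{\ell-1}\log p/n^\ell\}.$$

A large enough constant in the sample-size condition makes this smaller than any prescribed positive number.

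At $S_0$, the statistic $\widehat y_1$ equals $\widehat\Sigma_{jj}$, so the same event controls $|\widehat\sigma^2-\sigma^2|$. On this event we can therefore ensure, at every pair $(S_i,j)$, that

$$\|\widehat z-z\|_\infty<\min\{1-\eta_\ell-t_*,\ M\eta_\ell\}.$$

By Proposition 3.1, a round that starts at $S_i$ accepts exactly $\operatorname{Src}(S_i)$. Induction shows that the ordering is compatible.

If $j$ is accepted at $S_i$, then $|\widehat B_{kj}-B_{kj}|\le2M\eta_\ell$ for $k\in S_i$, and both entries vanish for $k\notin S_i$. Finally, (4) costs $O(\ell np)$ and is run at most $p^2$ times. ∎

### B.2 Proof of Theorem 4.3

On our class, (7) reduces to $n\ge Cd\log p$. The penalty of HOST involves $\sigma^2$ and $\Sigma_{\max}$, the extreme diagonal entries of $\Sigma$. Both can be estimated within a factor of two from $O(\log p)$ separate observations. Together with Theorem 4.1, this gives the upper bound in (6).

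The bound of Theorem 4.2 is at least $c\gamma d\log p$ when $d\le N_\ell p^{-\gamma}$, and at least $cN_\ell(\gamma\log p)^{1/\ell}$ when $d\ge N_\ell p^\gamma$. It is always at least $c\min\{d,N_\ell\}$. This proves the claims about $n^*$.

For item 1, $\varrho<\rho$ gives $b^2\le\tau_{\ell-1}$. Now take $\Lambda=M-\ell^{-2}$ with $\ell$ large. Then $\varrho^\ell/\rho^\ell\to1$, so $b^2/\tau_{\ell-1}\to1$. Since $b$ decays exponentially in $\ell$, the left side of (5) is $1+\ell^{-2}/\Lambda-O(b)$, which eventually exceeds one.

For item 2, let $M\downarrow1$ and take $\Lambda=1+(M-1)/20$. Then $\varrho\sim\rho/20$ and $b\le(1+o(1))\rho/10$. The left side of (5) is at least $1+(0.9-o(1))\rho$, so $\Lambda$ is eventually admissible. Finally, $b^2\asymp\rho^\ell$ whereas $\tau_\ell\asymp\rho^{\ell+1}$. ∎

## C Proof of Theorem 4.2

Put $L=\ell-1$. Section C.1 bounds the information in the last link of a chain of spiked matrices. Sections C.2 and C.3 use such chains to hide the root of a path. Section C.4 converts the resulting Gaussian laws into members of the model class.

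### C.1 Auxiliary lemmas

**Lemma C.1 (Gaussian mixtures).** Let $S$ be a random vector with finite second moment, and let $G$ be an independent standard Gaussian vector. Let $\nu$ and $\nu_0$ be the laws of $S+G$ and $G$. Then both $\mathrm{KL}(\nu\|\nu_0)$ and $\mathrm{KL}(\nu_0\|\nu)$ are at most

$$\mathcal I=\mathbb E\big\|\mathbb E[S\mid S+G]\big\|^2.$$

*Proof.* The log likelihood ratio $\psi(x)=\log\mathbb Ee^{\langle S,x\rangle-\|S\|^2/2}$ is convex, and $\nabla\psi(x)=\mathbb E[S\mid S+G=x]$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives $\mathrm{KL}(\nu\|\nu_0)\le\mathcal I/2$.

The transport inequality of Talagrand (1996) gives a coupling of $A\sim\nu$ and $G\sim\nu_0$ with $\mathbb E\|A-G\|^2\le2\,\mathrm{KL}(\nu\|\nu_0)\le\mathcal I$. Convexity, used in the spirit of Otto and Villani (2000), now yields

$$\mathrm{KL}(\nu_0\|\nu)=-\mathbb E\psi(G)\le-\mathbb E\psi(A)+\mathbb E\big[\|\nabla\psi(A)\|\,\|A-G\|\big]\le\mathcal I.$$

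The last step uses $\mathbb E\psi(A)\ge0$ and Cauchy–Schwarz. ∎

For integers $1\le s\le m/2$, a *sparse loading* is a vector in $\mathbb R^m$ whose entries are independent, equal to $\pm\sqrt{m/s}$ with probability $s/(2m)$ each, and zero otherwise.

**Lemma C.2 (Last link of a spiked chain).** Let $w_0,\ldots,w_L$ be independent, with $w_t\sim N(0,I_n)$ for even $t$ and $w_t$ a sparse loading for odd $t$. The data are $\mathcal D=(w_0,A_1,\ldots,A_L)$, where

$$A_t=\sqrt{\theta_t/m}\;w_{t-1}w_t^\top+G_t,\qquad0\le\theta_t\le\bar\theta,$$

and the $G_t$ are independent standard Gaussian matrices. Let $\mathbb P_1$ be the law of $\mathcal D$, and let $\mathbb P_0$ be its law when $\theta_L$ is replaced by zero. There is $C_0=C_0(L,\bar\theta)$ such that, if

$$s\ge C_0\quad\text{and}\quad\epsilon:=C_0e^{C_0n/s}\,n/m\le1,$$

then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$ and $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ are both at most $1+n\epsilon^L$.

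*Proof.* We use posterior replicas and a cavity argument, which are standard tools for a single spiked matrix (El Alaoui and Jordan, 2018; Lelarge and Miolane, 2019). Constants in this proof depend only on $L$ and $\bar\theta$.

Work under $\mathbb P_1$. Superscript $0$ marks the true vectors, and superscripts $1,2$ mark independent posterior draws. The three copies are conditionally independent and identically distributed given $\mathcal D$, and each has the prior as its marginal law. Define

$$q_t^2=\mathbb E\langle w_t^0,w_t^1\rangle^2=\mathbb E\big\|\mathbb E[w_tw_t^\top\mid\mathcal D]\big\|_F^2,\qquad q_{L+1}=0.$$

Since $w_0$ is observed, $q_0^2=n^2+2n\le4n^2$.

Fix $1\le t\le L$ and write $w(a)$ for the entries of $w_t$. The data depend on $w_t$ only through the vectors

$$x_a=w(a)h+g_a,\qquad h=m^{-1/2}\big(\sqrt{\theta_t}\,w_{t-1},\ \sqrt{\theta_{t+1}}\,w_{t+1}\big).$$

Here the $g_a$ are independent standard Gaussian vectors, and the second block of $h$ is omitted when $t=L$. Put $Q_{ij}=\langle w_t^i,w_t^j\rangle$ and $R_{ij}=\langle h^i,h^j\rangle$. Then

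$$\|R_{01}\|_2\le\bar\theta\,(q_{t-1}+q_{t+1})/m.\tag{10}$$

**Even $t$.** Apart from normalization, the posterior depends on $x_a$ only through the factor $\exp\{w^1(a)\langle h^1,x_a\rangle\}$. Also $\partial x_a/\partial w^0(a)=h^0$. Differentiating the posterior with respect to $w^0(a)$ therefore produces a posterior covariance with $w^1(a)R_{01}$.

Apply Gaussian integration by parts to $q_t^2=\sum_a\mathbb E[w^0(a)w^1(a)Q_{01}]$. This is justified because $h$ takes finitely many values and, given $h$, the posterior of $w_t$ is Gaussian with mean linear in the data. We obtain

$$q_t^2=n+\mathbb E[Q_{11}Q_{01}R_{01}]-\mathbb E[Q_{12}Q_{01}R_{02}].$$

Let $Z=\max\{Q_{11},Q_{22}\}$, so that $|Q_{12}|\le Z$. By (8), $\|(Z-2n)_+\|_4\le C$. The squared norm of a sparse loading is $m/s$ times a $\mathrm{Binomial}(m,s/m)$ variable, so $\|R_{01}\|_4\le C$. By Cauchy–Schwarz, each of the two expectations is at most $q_t(2n\|R_{01}\|_2+C)$ in absolute value. Solving the quadratic inequality and using (10) gives

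$$q_t\le C\sqrt n+C\frac nm(q_{t-1}+q_{t+1}).\tag{11}$$

**Odd $t$.** By exchangeability of the coordinates,

$$q_t^2\le m\,\big\|\mathbb E[w(1)^2\mid\mathcal D]\big\|_2^2+m^2\,\big\|\mathbb E[w(1)w(2)\mid\mathcal D]\big\|_2^2.\tag{12}$$

Let $\mathcal D^-$ be the data without $x_1,x_2$. For a function $F=F(w(1),w(2))$ and fixed $x_1,x_2$, put

$$\mathcal L_F(x_1,x_2)=\mathbb E\Big[F\prod_{a=1,2}e^{w(a)\langle h,x_a\rangle-w(a)^2\|h\|^2/2}\ \Big|\ \mathcal D^-\Big].$$

Then $\mathcal L_1$ is the conditional density of $(x_1,x_2)$ relative to the standard Gaussian measure, and $\mathbb E[F\mid\mathcal D]=\mathcal L_F/\mathcal L_1$. The event $w(1)=w(2)=0$ shows that $\mathcal L_1\ge1/4$ everywhere. Integrating $\mathcal L_F^2/\mathcal L_1\le4\mathcal L_F^2$ against the Gaussian measure gives

$$\big\|\mathbb E[F\mid\mathcal D]\big\|_2^2\le4\,\mathbb E\big[FF'\,e^{\{w(1)w'(1)+w(2)w'(2)\}R}\big].$$

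Here $R=\langle h,h'\rangle$ for a conditionally independent copy $h'$ of $h$ given $\mathcal D^-$. The four scalars are independent prior draws, independent of $R$, and $F'=F(w'(1),w'(2))$.

Put $\mu=m/s$. Then $|w(1)w'(1)|\le\mu$, $\mathbb Ew(1)^2=1$, and

$$\mathbb E\big[w(1)w'(1)e^{w(1)w'(1)R}\mid R\big]=\sinh(\mu R)/\mu.$$

Since $|\sinh x|\le|x|e^{|x|}$, inequality (12) becomes

$$q_t^2\le4m\,\mathbb Ee^{2\mu|R|}+4m^2\,\mathbb E\big[R^2e^{2\mu|R|}\big].$$

We have $2|R|\le\bar\theta(Z+Z')/m$, where each of $Z,Z'$ is chi-square with at most $2n$ degrees of freedom. For $s\ge32\bar\theta$, Cauchy–Schwarz and the chi-square moment generating function give $\|e^{2\mu|R|}\|_4\le e^{Cn/s}$. Also $\|R\|_8\le Cn/m$.

On the event $\{Z,Z'\le7n\}$ we have $e^{2\mu|R|}\le e^{Cn/s}$. Its complement has probability at most $2e^{-n}$ by (8). Hölder's inequality therefore gives

$$\mathbb E\big[R^2e^{2\mu|R|}\big]\le e^{Cn/s}\big\{\mathbb ER^2+C(n/m)^2e^{-n/2}\big\}.$$

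Conditional Jensen gives $\mathbb ER^2=\mathbb E\|\mathbb E[hh^\top\mid\mathcal D^-]\|_F^2\le\|R_{01}\|_2^2$. Using (10), we conclude that

$$q_t\le Ce^{Cn/s}\big(\sqrt m+q_{t-1}+q_{t+1}\big).\tag{13}$$

**Solving the recursion.** Let $z_t=q_t/\sqrt n$ for even $t$ and $z_t=q_t/\sqrt m$ for odd $t$. Choose $g=Ce^{Cn/s}\ge\max\{1,\bar\theta\}$ large enough, and put $u=g\sqrt{n/m}$. Then (11) and (13) read

$$z_t\le g+u(z_{t-1}+z_{t+1})\quad(1\le t\le L),\qquad z_0\le2\sqrt n,\quad z_{L+1}=0.$$

Choose $C_0$ so that $\epsilon\ge64g^6n/m$. Then $\epsilon\le1$ implies $g^2u\le1/8$.

The sequence $\bar z_t=2g+2\sqrt n(2u)^t$ satisfies $\bar z_t\ge g+u(\bar z_{t-1}+\bar z_{t+1})$ and dominates $z_t$ at both ends. Hence $\max_t(z_t-\bar z_t)_+$ is at most $2u<1$ times itself, so $z_t\le\bar z_t$ for all $t$.

**The divergences.** The law of $(w_0,A_1,\ldots,A_{L-1})$ is the same under $\mathbb P_0$ and $\mathbb P_1$. Apply Lemma C.1 conditionally on these variables. With $y=\sqrt n(2u)^L$, both divergences are at most

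$$\frac{\bar\theta}{m}\,q_{L-1}q_L\le u\,\bar z_{L-1}\bar z_L=(2gu+y)(2g+2y)\le\tfrac12+3gy+2y^2\le1+7g^2y^2.$$

Finally, $7g^2y^2=7g^2n(4g^2n/m)^L\le n\epsilon^L$. ∎

### C.2 Two covariance matrices that differ in one link

Fix an admissible $\Lambda$ with $b^2\ge\tau$. Condition (5) forces $b<1/4$. Put

$$\lambda=\Lambda^{-1},\qquad\theta=\frac{\Lambda-\lambda}{4},\qquad r=\frac{1+\varrho^\ell}{1-\varrho^\ell},$$

so that $r-r^{-1}=b^2$.

Consider the path with vertices $-1,0,\ldots,L$. Give the edge $\{t-1,t\}$ the weight $c_t\ge0$, where

$$c_0^2=2\theta,\qquad c_t^2=\theta\quad(1\le t<L),\qquad c_L^2\in\{0,2\theta\}.$$

Set $c_{L+1}=0$. Let $W$ be the block of the weighted adjacency matrix whose rows are the odd vertices and whose columns are the even vertices. Define $J=\lambda I+WW^\top$.

This is the bidiagonal parametrization from the theory of canonical moments (Dette and Studden, 1997). Pairing polynomial approximation with moment matching follows Lepski et al. (1999).

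**Lemma C.3.** For both values of $c_L$, we have $\lambda I\preceq J\preceq\Lambda I$. The entry $(J^{-1})_{-1,-1}$ equals $r$ for one value and $r^{-1}$ for the other.

*Proof.* Relabel the vertices $0,\ldots,\ell$, and let $A$ be the weighted adjacency matrix. Then $A/(2\sqrt\theta)$ is the symmetrized transition matrix of simple random walk reflected at $0$. At $\ell$, the walk is reflected if $c_L>0$ and killed if $c_L=0$. Hence $\|A\|^2\le4\theta$, which proves the first claim.

Let $\mathsf S_k$ be simple random walk on $\mathbb Z$. By the reflection principle, the $k$-step return probability at $0$ is $\sum_{i\in\mathbb Z}(\pm1)^i\,\mathbb P\{\mathsf S_k=2\ell i\}$, with the minus sign in the killed case. This equals the average of $\cos^k\varphi$ over $\varphi=\pi j/\ell$, or over $\varphi=\pi(j+\frac12)/\ell$ in the killed case, for $0\le j<2\ell$. The required entry is therefore the corresponding average of

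$$\frac1{\lambda+4\theta\cos^2\varphi}=\frac{1-\varrho^2}{1+\varrho^2+2\varrho\cos2\varphi}=\sum_{k\in\mathbb Z}(-\varrho)^{|k|}e^{2\mathrm ik\varphi}.$$

Only multiples of $\ell$ survive the averaging. The two results are $\{1+(-\varrho)^\ell\}/\{1-(-\varrho)^\ell\}$ and its reciprocal. ∎

Call the choice of $c_L$ that gives $r$ the *high state*, and the other the *low state*.

### C.3 The reference experiment

**Setup.** Fix integers $K\ge2$, $s$ and $m$ with $Ks\le m$. A *block* consists of the following nodes, in order.

1. For each odd $t\in[1,L]$, there is a *layer* of $m$ pairs of consecutive nodes.
2. There are $K$ *anchors* $a_1,\ldots,a_K$.
3. There are $K$ *targets*, labeled $1,\ldots,K$.

The layers and anchors form the *bulk*. A block has at most $(\ell+2)m$ nodes.

Let $\Sigma_0$ be block diagonal, with variance $1$ at each anchor, variance $\lambda$ at each target, and covariance

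$$\begin{pmatrix}1&\alpha\\ \alpha&1+\alpha^2\end{pmatrix},\qquad\alpha=\sqrt{\Lambda+\lambda-2},$$

on each pair. This $2\times2$ matrix has eigenvalues $\lambda$ and $\Lambda$. Let $f$ be its unit eigenvector for $\lambda$.

For each $k\in[K]$ and each layer $t$, draw an independent sparse loading $w_{k,t}$. The loadings are shared by all $n$ observations. Let $v_{k,t}$ equal $m^{-1/2}w_{k,t}\otimes f$ on layer $t$ and zero elsewhere. Let $v_{k,-1}$ be the coordinate vector of target $k$. Collect these vectors as the columns of $V$, and note that $\Sigma_0V=\lambda V$.

For $\omega\in[K]$, let $\mathbf W$ be block diagonal with $K$ copies of $W$. Copy $\omega$ is in the high state, and the others are in the low state. For $\omega=0$, all copies are in the low state. With independent $\xi\sim N(0,\Sigma_0)$ and $\zeta=(\zeta_{k,t})_{k,\ t\text{ even}}\sim N(0,I)$, define

$$X^\circ=\xi+V\mathbf W\zeta.\tag{14}$$

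The target coordinates of $X^\circ$ are $Y_k=\xi_k+c_0\zeta_{k,0}$.

**Coupling the targets.** Join the targets by the undirected path $1-2-\cdots-K$, with adjacency matrix $\mathrm{Adj}$ and degrees $\deg(k)$. Define

$$\Delta=(1-r^{-1})I+b^2\operatorname{diag}(\deg(k)-1)-b\,\mathrm{Adj}.$$

Then $\|\Delta\|\le2b^2+2b\le4b$. Multiply the density of $(\xi,\zeta)$ by $\exp(-Y^\top\Delta Y/2)$ and renormalize.

Before this step, $Y\sim N(0,(\lambda+2\theta)I)$ with $\lambda+2\theta\le\Lambda$. Afterwards, the precision of $Y$ is at least $(\lambda-4b)I\succeq M^{-1}I$, and the conditional law given $Y$ is unchanged. Thus $(Y_k,\zeta_{k,0})_{k\le K}$ has a Gaussian law with bounded covariance that depends on neither $\omega$ nor the loadings. It remains independent of the bulk noise and of the other factors.

Given $\omega$ and the loadings, the precision of $X^\circ$ is now

$$\Omega^\circ=(\Sigma_0+V\mathbf W\mathbf W^\top V^\top)^{-1}+\Delta,\tag{15}$$

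where $\Delta$ is added on the target block. Let $P_\omega^\circ$ be the law of $n$ observations, averaged over the loadings.

**Lemma C.4 (Hidden root).** Let $C_0$ and $\epsilon$ be as in Lemma C.2, for a suitable constant $\bar\theta$. Suppose

$$s\ge C_0,\qquad\epsilon\le1,\qquad4+2n\epsilon^L\le\log K.\tag{16}$$

If $\omega$ is uniform on $[K]$, then every estimator of $\omega$ in the reference experiment errs with probability at least $1/2$.

*Proof.* Fix $k$, and regard each $\zeta_{k,t}$ as a vector of $n$ observations. In Lemma C.2, take $w_t=w_{k,t}$ for odd $t$, and take $w_t$ to be the standardized $\zeta_{k,t}$ for even $t$. Take $\theta_t=2c_t^2/\lambda$, multiplied by the variance of $\zeta_{k,0}$ when $t=1$. These strengths are bounded by a constant $\bar\theta$.

Project each pair in layer $t$ onto $f$. The noise and the contribution of copy $k$ form the $n\times m$ matrix

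$$\sqrt\lambda\,G+m^{-1/2}(c_t\zeta_{k,t-1}+c_{t+1}\zeta_{k,t+1})\,w_{k,t}^\top,$$

where $G$ is standard Gaussian. Jointly with $w_0$, these matrices have the same law as the matrices $\sqrt{\lambda/2}\,(A_t+A_{t+1}^\top)$, where $A_{L+1}$ is fresh Gaussian noise.

The targets, the contributions of the other copies and all remaining coordinates can be generated from $w_0$ and independent randomness. This does not use the state of copy $k$. Data processing and Lemma C.2 therefore give $\mathrm{KL}(P_k^\circ\|P_0^\circ)\le1+n\epsilon^L$, whichever state has $c_L=0$.

By Fano's inequality, the error probability is at least $1-(1+n\epsilon^L+\log2)/\log K\ge1/2$. ∎

### C.4 Conversion to an equal-variance DAG

**Lemma C.5 (Embedding).** Suppose $K/s$ is below a small enough constant. There is an event $\mathcal G$ for the loadings, of probability at least $3/4$, with the following property. On $\mathcal G$, for each $\omega\in[K]$, there is a centered Gaussian vector $\widetilde X$ such that:

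1. If $\mu^\circ$ and $\widetilde\mu$ are the laws of $n$ copies of $X^\circ$ and $\widetilde X$, given $\omega$ and the loadings, then $\int(d\mu^\circ/d\widetilde\mu)^2\,d\widetilde\mu\le e^{CnK/s}$.
2. A fixed invertible linear map sends $\widetilde X$ to a DAG model with $\sigma^2=1$ and indegree at most $CKs$ that satisfies Assumptions 1 and 2. In every compatible ordering of this DAG, the first target is $\omega$.

*Proof.* Let $\mathcal A$ be the set of bulk nodes $a$ whose row $V_a$ is nonzero. A loading entry has second moment $1$ and fourth moment $m/s$. Hence both $\|V^\top V-I\|_F^2$ and $\sum_{a\in\mathcal A}\|V_a\|^4$ have expectation at most

$$L(K/s+K^2/m)\le2LK/s.$$

Also $\mathbb E|\mathcal A|\le2LKs$. Let $\mathcal G$ be the event that each of these three quantities is at most twelve times its bound. Markov's inequality gives $\mathbb P(\mathcal G)\ge3/4$. Work on $\mathcal G$.

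**Step 1: the targets.** Replace $V$ in (14) and (15) by $\bar V=V(V^\top V)^{-1/2}$, and call the resulting vector $X'$. The matrix $\bar V$ has orthonormal columns and satisfies $\Sigma_0\bar V=\lambda\bar V$. It has the same target columns and the same nonzero rows as $V$. Its row norms are at most twice those of $V$, and $\|\bar V-V\|_F^2\le CK/s$.

On the range of $\bar V$, the matrix $\Sigma_0+\bar V\mathbf W\mathbf W^\top\bar V^\top$ acts as the direct sum of the $K$ matrices $J$. On the orthogonal complement it acts as $\Sigma_0$. By Lemma C.3, the precision of $X'$ has spectrum in $[\lambda-4b,\Lambda+4b]$, and its target block is $r^{-1}I+b^2e_\omega e_\omega^\top+\Delta$. The quadratic form of this block is

$$y_\omega^2+\sum_{k\ne\omega}(y_k-b\,y_{k'})^2,$$

where $k'$ is the neighbor of $k$ in the direction of $\omega$.

Given the bulk, the centered targets thus form a path directed away from $\omega$, with weights $b$ and unit error variances. Each anchor, and each pair outside $\mathcal A$, is independent of all other nodes. So the conditional mean of the targets involves only nodes in $\mathcal A$.

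**Step 2: the bulk.** In each pair, subtract $\alpha$ times the first coordinate from the second. Bulk coordinate $a$ then has the form $\varepsilon_a+u_a^\top\mathbf W\zeta$. Here the $\varepsilon_a$ are independent standard Gaussian variables, independent of $\zeta$, and $\sum_a\|u_a\|^4\le CK/s$. Since $\operatorname{Cov}(\mathbf W\zeta)\preceq CI$,

$$\operatorname{Var}(X_a'\mid\text{earlier nodes})=1+\delta_a,\qquad0\le\delta_a\le C\|u_a\|^2.$$

The conditional mean of $u_a^\top\mathbf W\zeta$ given the earlier nodes has variance at most $C\|u_a\|^2$. Its coefficient vector therefore has norm at most $C\|u_a\|\le C(K/s)^{1/4}$. So the regression coefficient of node $a$ on its immediate predecessor is within this distance of $\alpha$ or of $0$.

Define $\widetilde X$ by dividing each bulk coordinate $X_a'$ by $\sqrt{1+\delta_a}$. Then $\widetilde X$ is a DAG model with unit error variances and indegree at most $|\mathcal A|+1$. For small $K/s$, its coefficient matrix satisfies $\widetilde B_{a-1,a}\ge-b$ throughout the bulk.

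Both modifications change the covariance by $O(\sqrt{K/s})$ in Frobenius norm, and all spectra involved are bounded away from zero and infinity. The eigenvalues $1+x_i$ of $\operatorname{Cov}(\widetilde X)^{-1}\operatorname{Cov}(X^\circ)$ therefore satisfy $\sum_ix_i^2\le CK/s\le1/2$. Gaussian integration gives

$$\int\Big(\frac{d\mu^\circ}{d\widetilde\mu}\Big)^2d\widetilde\mu=\prod_i(1-x_i^2)^{-n/2}\le e^{CnK/s}.$$

This proves item 1.

**Step 3: the margin.** Let $H$ be the adjacency matrix of the edges $a-1\to a$ along the bulk and the edges $a_k\to k$ from anchors to targets. Each column of $H$ has at most one nonzero entry and each row at most two, so $\|H\|\le\sqrt2$.

Put $X=(I-2bH^\top)^{-1}\widetilde X$. This is a DAG model with the same errors as $\widetilde X$ and coefficient matrix

$$B=\widetilde B+2bH-2bH\widetilde B.$$

Its indegree is at most $2|\mathcal A|+3\le CKs$. For small $K/s$, the spectrum of its precision lies in

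$$\big[(1-3b)^2(\lambda-4b),\ (1+3b)^2(\Lambda+4b)\big].$$

The left endpoint is at least $M^{-1}$ by (5), and the product of the endpoints is at most one. Hence Assumption 2 holds.

The formula for $B$ gives $B_{a-1,a}\ge b$ along the bulk, $B_{a_k,k}=2b$ and $B_{k',k}=b$. Every other edge is of one of three kinds:

- It joins nonconsecutive bulk nodes, and is bypassed along the bulk.
- It runs from a layer node to a target $k$, and is bypassed through $a_k$.
- It is $a_{k'}\to k$, and is bypassed through $k'$.

All cover edges thus have weight at least $b\ge\sqrt\tau$, and Lemma 2.1 gives Assumption 1. Finally, $\omega$ is an ancestor of every other target. ∎

### C.5 Completion of the proof

**One block.** Draw $\omega$ uniformly, draw the loadings conditionally on $\mathcal G$, and observe $n$ copies of $X$. Let $e_*$ be the Bayes error for estimating $\omega$, and let $\chi=e^{CnK/s}$ be the bound in Lemma C.5.

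The map in Step 3 is fixed, so the Bayes rule is a function of the copies of $\widetilde X$. Apply this function in the reference experiment. Under (16), Lemmas C.4 and C.5, Cauchy–Schwarz and Jensen's inequality give

$$\tfrac12\le\mathbb P(\mathcal G^c)+\sqrt{\chi e_*}.$$

Hence $e_*\ge1/(16\chi)$.

**Independent blocks.** Take $k_*=\lceil32\chi\rceil$ independent blocks with $m=\lfloor p/\{(\ell+2)k_*\}\rfloor$, and add isolated nodes to reach $p$ nodes. The union satisfies both assumptions.

A compatible ordering identifies every root. The posterior factorizes over blocks, so any estimator succeeds with average probability at most

$$(1-e_*)^{k_*}\le e^{-2}<\tfrac12.$$

**Choice of parameters.** Note that $n(n/p)^L=(n/N_\ell)^\ell$. Collecting the requirements above, there is a constant $C_1\ge1$ such that $n$ observations are insufficient whenever integers $K,s$ satisfy

$$C_1K\le s,\qquad C_1Ks\le d,\qquad\Xi\max\{Ks,n\}\le p,\qquad4+\Xi\,(n/N_\ell)^\ell\le\log K,\tag{17}$$

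where $\Xi=C_1\exp(C_1nK/s)$.

Take $s=\lfloor d/(2C_1K)\rfloor$. In both cases below $K\le201d^{1/4}$, so the first two conditions hold for $d\ge d_0$. We also have $Ks\le d/(2C_1)$ and $K/s\le4C_1K^2/d$.

*Case $d\le N_\ell$.* Let $x=1+N_\ell/d\ge2$, $K=200$ and $n\le cd\log x$. For small $c$, we have $\Xi\le C_1\sqrt x$. Thus $\Xi Ks\le xd/2\le N_\ell\le p$. Also

$$\frac n{N_\ell}\le\frac{c\log x}{x-1}\le\frac{2c}{\sqrt x},$$

so $\Xi n/N_\ell\le1$ for small $c$. This gives $\Xi n\le p$ and $4+\Xi(n/N_\ell)^\ell\le5\le\log K$.

*Case $d>N_\ell$.* Let $x=d/N_\ell>1$, $K=\lceil200x^{1/4}\rceil$ and $n\le cN_\ell\{\log(1+x)\}^{1/\ell}$. Then $n\le cN_\ell\sqrt x=cd/\sqrt x$, so $nK/s\le Cc$. For small $c$, we get $\Xi\le2C_1$ and hence $\Xi\max\{Ks,n\}\le d\le p$. Moreover,

$$4+\Xi\,(n/N_\ell)^\ell\le4+2C_1c^\ell\log(1+x)\le5+\tfrac14\log x\le\log K.$$

Thus (17) holds in both cases, which proves Theorem 4.2. ∎
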